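# The Price of Knowing the Number of Exogenous Events in a Marked Temporal Point Process

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang et al. [1] select the exogenous events of a marked temporal point process (MTPP) by maximizing a likelihood jointly over the model parameters and a set of at most $k$ events. We ask how many events such a maximizer mislabels, and whether it helps to set $k$ to the true number of exogenous events. First, we show that without a budget $k$, the maximizer makes asymptotically at most twice as many errors as the Bayes rule, although its parameter estimate can be inconsistent. The factor two is sharp, even for Hawkes processes. Next, we show that supplying the true $k$ can make the selection worse by an unbounded factor. If the Bayes rule mislabels a fraction $\exp(-\ell)$ of the events, the worst-case factor is $(1+o(1))\ell$ when at most $k$ events are selected, and $(2+o(1))\ell/\log\ell$ when exactly $k$ are selected. Finally, we show that this effect requires nonlinearity: for linear intensities, the factor is at most five. The upper bounds hold for a single finite sequence from a well-specified model, and need no stationarity, identifiability or separation.

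## 1 Introduction

An event sequence usually mixes *endogenous* events, which are triggered by the past, with *exogenous* events, which come from outside. Zhang et al. [1] separate the two by treating the exogenous set as an optimization variable. They prove that their problem is NP-hard and give a greedy approximation algorithm. Their guarantee concerns the value of the objective. They assess the selected set experimentally, and in their synthetic experiment the budget $k$ is matched to the true exogenous share.

This leaves open whether the optimum is a good set to look for. The usual argument through consistent parameter estimation is unavailable, because the model is fitted only to the events that it explains best. The role of $k$ is also unclear. The true count seems to be the ideal input, but it can force the true model to account for endogenous events that look exactly like exogenous ones. A false model may then obtain a better score.

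### 1.1 Our contributions

Let $n$ be the expected number of events, let $R$ be the expected number mislabeled by the Bayes rule, and let $\ell=\log(n/R)$. Table 1 summarizes our results.

| Constraint on the selected set | Linear models | Arbitrary models |
|---|---|---|
| None | $2$ | $2$ |
| At most the true number | between $3$ and $5$ | $(1+o(1))\,\ell$ |
| Exactly the true number | between $2$ and $5$ | $(2+o(1))\,\ell/\log\ell$ |

Table 1: Worst-case ratio of the joint maximizer's error to $R$ on long sequences. The $o(1)$ terms refer to $\ell\to\infty$.

**A sharp guarantee without a budget.** For Lipschitz models with $d$ parameters observed until time $T$, the maximizer mislabels at most $2R+O(\sqrt{Rd\log T}+d\log T)$ events in expectation (Theorem 2).

**The price of the true budget.** We determine the worst-case ratio under both forms of the budget, including the leading constants (Theorems 4 and 6). The ratio is bounded for linear models (Theorem 3). It is already unbounded for one-parameter models with an exponential link.

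**Comparison with superposition.** A short argument shows that thresholding the usual superposition fit has ratio one (Proposition 5). Thus the losses in Table 1 are avoidable.

## 2 Related work

**Exogenous event selection.** Our starting point is [1], which follows work on opinion dynamics [2]. In seismology, stochastic declustering [3] labels events by their posterior probabilities, and our Bayes rule uses the same formula. Sornette and Utkin [4] examine the limits of declustering on simulated catalogs.

The closest point process theory that we know is due to Kresin et al. [5]. They show that a blockwise hard-EM procedure contracts to an error floor governed by ambiguous regions. Their intensities may depend on the hidden labels, which ours may not. We study the global optimum and compare it with the Bayes error itself.

**Classification likelihood.** Joint maximization over labels and parameters is classical for mixtures [6] and is known to be biased [7]. Kearns et al. [8] give an information-theoretic comparison of hard and soft assignment. For Gaussian and sub-Gaussian mixtures, hard assignment has exponentially small label error or bias under strong separation [9, 10]. We treat arbitrary history-dependent models with one known component, at every noise level. We are not aware of earlier sharp ratios in this setting. Theorem 2 has the form of the Cover–Hart bound for nearest neighbors [11], although the mechanism is different.

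**Trimmed likelihood.** With a fixed budget, the objective is a trimmed likelihood. The analyses in [12, 13] bound its parameter error under contamination, whereas we bound its label error.

**Likelihood concentration.** Lemma 7 uses standard devices: exponential martingales and mixing with the true intensity [14], together with upper brackets [15]. Proposition 5 is a plug-in argument in the same tradition.

## 3 Problem formulation

### 3.1 Overview of the model

We observe a set $\mathcal H_T$ of events $e=(t,y)$ in $(0,T]$, with marks in a finite set. Exogenous events have intensity $\mu q(y)>0$. We write the endogenous intensity as

$$\lambda_\theta(t\mid\mathcal H_t)\,m_\theta(y\mid\mathcal H_t)=\mu q(y)\,h_\theta(t,y),\qquad\theta\in\Theta .$$

As in [1], $h_\theta\ge0$ is predictable from the *unlabeled* history, which may include an observed past before time zero. We abbreviate

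$$\int f=\sum_y\int_0^T f(t,y)\,\mu q(y)\,dt .$$

The data follow $g=h_{\theta^*}$ for some $\theta^*\in\Theta$, and $n=\mathbb E|\mathcal H_T|<\infty$. Sums over events range over $\mathcal H_T$.

### 3.2 Problem setup

**The Bayes rule.** Let $S^\circ$ be the true exogenous set. The density of the labeled sequence depends on $S^\circ$ only through $\prod_{e\notin S^\circ}g(e)$. Hence the labels are independent given the observations, and $e$ is exogenous with probability

$$p_e=\frac1{1+g(e)}.$$

Put $\bar p_e=1-p_e$ and $r_e=\min(p_e,\bar p_e)$. The Bayes rule selects $B=\{e:g(e)\le1\}$, and its error is

$$R=\mathbb E|B\triangle S^\circ|=\mathbb E\sum_e r_e=\mathbb E\int\min(1,g).$$

We assume $R>0$.

**Model size.** We measure the size of the model as follows.

**Definition 1.** *The model has complexity at most $K$ if there are predictable functions $u_1,\dots,u_J\ge0$ with finite integrals, and a random variable $W\ge0$, such that:*

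1. *almost surely, every $\theta$ has an index $j$ with $h_\theta\le u_j$ and $\int(u_j-h_\theta)\le W$;*
2. *$\log J+\mathbb EW+\log(1+n)\le K$.*

For example, suppose that $\Theta$ lies in a ball of radius $D_0$ in $\mathbb R^d$, and that $|h_\theta-h_{\theta'}|\le\Gamma\|\theta-\theta'\|$ for a predictable $\Gamma$. Take a $\delta$-net $\{\theta_j\}$ with $1/\delta=\mathbb E\int\Gamma$, and put $u_j=h_{\theta_j}+\delta\Gamma$. This gives

$$K=d\log\Big(1+2D_0\,\mathbb E\!\int\Gamma\Big)+2+\log(1+n).$$

So $K=O(d\log T)$ whenever $n$ and $\mathbb E\int\Gamma$ grow polynomially in $T$.

### 3.3 Problem statement

Up to a term that depends on neither $\theta$ nor $S$, the log-likelihood with exogenous set $S$ is

$$\mathcal L(\theta;S)=\sum_{e\notin S}\log h_\theta(e)-\int h_\theta. \tag{1}$$

Let $k=|S^\circ|$. We maximize (1) over $\theta\in\Theta$ and $S\subseteq\mathcal H_T$ in three ways:

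- **Free:** $S$ is unconstrained.
- **AtMost:** $|S|\le k$.
- **Exact:** $|S|=k$.

An *$\epsilon$-maximizer* is a feasible pair $(\hat\theta,\hat S)$, measurable in the observations and $k$, whose gap $\Delta$ to the optimal value satisfies $\mathbb E\Delta\le\epsilon$. Its error is

$$\mathrm{Err}=\mathbb E|\hat S\triangle S^\circ|.$$

**Relation to the objective of [1].** That objective gives a constant reward to each selected event, and the greedy algorithm of [1] returns exactly $k$ events. On sets of size $k$ the reward is irrelevant. For uniform exogenous marks, Exact is therefore the unregularized problem of [1] on such sets, and it does not require knowledge of $\mu$. In Free and AtMost, we set the reward to the true exogenous log-intensity.

The regularizer $\rho|\mathcal H_T\setminus S|\,\|\theta\|^2$ of [1] is covered by adding $\rho n\sup_\Theta\|\theta\|^2$ to $\epsilon$.

## 4 Guarantees for the selected set

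Throughout, the model has complexity at most $K$, and

$$\Psi(A)=A+17\sqrt{AK}+60K .$$

Thus $\Psi(A)=(1+o(1))A$ when $K=o(A)$. The results of this section are proven in Appendix A.

### 4.1 Selection without a budget

**Theorem 2 (Twice the Bayes error).** *Every $\epsilon$-maximizer of Free satisfies $\mathrm{Err}\le\Psi(2R+\epsilon)$.*

This holds despite a persistent bias. Suppose that $g>0$ is constant on a region where the model has its own free rate $h$. The limiting objective there is $(1+g)\log^+h-h$, where $\log^+=\max(0,\log)$. Its maximizer is $0$ if $\log(1+g)<1$ and $1+g$ if $\log(1+g)>1$. It is never $g$.

### 4.2 Selection with the true budget

**Linear MTPPs.** We call a model *linear* if $h_\theta=\theta^\top\kappa(t,y)$ for predictable features $\kappa$ and a convex set $\Theta$. This includes multivariate Hawkes processes with a fixed dictionary of kernels. It also includes the linear model of [1] when the mark distribution is held fixed.

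**Theorem 3 (True budget, linear MTPP).** *For a linear model, every $\epsilon$-maximizer of AtMost or Exact satisfies $\mathrm{Err}\le\Psi(5R+2\epsilon)$.*

**Nonlinear MTPPs.** The next result requires no structure, so it also covers neural intensities and trained mark distributions.

**Theorem 4 (True budget, arbitrary MTPP).** *Every $\epsilon$-maximizer of AtMost or Exact satisfies*

$$\mathrm{Err}\le\Psi\big((\ell+2)R+\epsilon\big).$$

*For Exact, and every $M$ with $\log M\ge3$, we also have*

$$\mathrm{Err}\le\Psi\left(\frac{2(\ell+M)R+2\epsilon}{\log M-2}\right).$$

Taking $M=\ell/\log\ell$ gives the factor $(2+o(1))\ell/\log\ell$.

*Proof sketches of Theorems 2–4.* We replace the integral in (1) by a sum over events and compare the terms one by one. This shows that the error of a pair $(\theta,S)$ is essentially at most $2R$ plus the amount by which it scores below $(\theta^*,B)$. A budget may exclude $B$. The feasible substitute $S^\circ$ scores up to $R\ell$ less in expectation, and a false model can spend this allowance on errors.

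Under AtMost, an extra error costs about one unit. Under Exact, errors come in pairs, and most pairs cost about $\log\ell$. In a linear model, the maximizer must also beat its own mixture with the true model, which removes the allowance.

### 4.3 Selection by superposition

**Proposition 5.** *Let $\tilde\theta$ maximize the superposition likelihood $\sum_e\log(1+h_\theta(e))-\int h_\theta$, and let $\tilde S=\{e:h_{\tilde\theta}(e)\le1\}$. Then*

$$\mathbb E|\tilde S\triangle S^\circ|\le R+6\sqrt{KR}+18K .$$

For linear models this is a concave maximization. If exactly $k$ events are required, one can pad or truncate $\tilde S$. This at most doubles the error, since $\big||\tilde S|-k\big|\le|\tilde S\triangle S^\circ|$. The unbounded factors in Table 1 therefore come from imposing the budget *during fitting*.

## 5 Lower bounds with synthetic models

### 5.1 Setup

All our examples have $\mu=1$, uniform marks and $K=O(\log T)$. One is a stationary Hawkes process. The others are *last-mark models*, defined as follows.

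The marks are independent and uniform on a finite set, which is split into groups. The state at time $t$ is the group of the latest mark, and $h_\theta$ takes a constant value $h_\theta(j)$ in state $j$. An event has *type* $j$ if it arrives in state $j$.

If group $j$ contains a fraction $\pi_j$ of the marks, the long-run fraction of time in state $j$ is $\nu_j\propto\pi_j/(1+g(j))$. We can thus approximate any positive probability vector $\nu$. By the strong law, exogenous and endogenous events of type $j$ occur at long-run rates $\nu_j$ and $\nu_jg(j)$. With $a=\sum_j\nu_jg(j)$, we have

$$\frac{|\mathcal H_T|-k}{T}\to a\ \text{ a.s.},\qquad\frac nT\to1+a,\qquad\frac RT\to\sum_j\nu_j\min(1,g(j)). \tag{2}$$

### 5.2 Results

For a fixed model, the *ratio* of a problem is $\liminf_{T\to\infty}\mathrm{Err}/R$ for maximizers with $\epsilon=0$, and $\ell$ denotes its limiting value. The following bounds hold however ties are broken. They are proven in Appendix B.

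**Theorem 6 (Lower bounds).**

1. *There are linear Hawkes models with two kernels for which the ratio of Free is arbitrarily close to $2$.*
2. *There are models with $|\Theta|=2$ and $\ell\to\infty$ for which the ratio of AtMost is at least $(1-o(1))\ell$.*
3. *There are models with $\Theta=[0,1]$, with $\log h_\theta$ affine in $\theta$, and with $\ell\to\infty$, for which the ratio of Exact is at least $(2-o(1))\ell/\log\ell$.*
4. *Over linear models, the supremum of the ratio is at least $3$ for AtMost and at least $2$ for Exact.*

Theorem 2 applies to the models in parts 2 and 3. On those same models, ignoring the true count reduces the error by an unbounded factor.

## 6 Conclusion

Joint maximization over parameters and exogenous events is within a sharp factor two of the Bayes rule. Imposing the true number of exogenous events destroys this guarantee for nonlinear models, by a factor that we determine to leading order. Linear models retain a constant guarantee, but we have not determined the best constants for them.

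Our results assume a well-specified model and the knowledge of the exogenous law described in Section 3.3. They therefore do not contradict the gains on real data reported in [1]. They apply to a greedy solution only through its additive optimization gap.

# Supplementary Material

## A Proofs of the results in Section 4

### A.1 Auxiliary lemmas

For $0<\eta\le1/2$, define

$$\varphi(x)=\frac{\log(1+\eta x)}{\eta},\qquad x_e(\theta)=\frac{h_\theta(e)-g(e)}{1+g(e)}=p_eh_\theta(e)-\bar p_e .$$

**Lemma 7.** *There is a random variable $Z\ge0$ with $\mathbb EZ\le K/\eta$ such that, almost surely, for all $\theta$,*

$$-\int(h_\theta-g)\le Z-\sum_e\varphi(x_e(\theta)).$$

**Proof.** For each $u_j$ in Definition 1, let

$$\mathcal E_j=\prod_e\Big(1+\eta\,\frac{u_j(e)-g(e)}{1+g(e)}\Big)\exp\Big(-\eta\int(u_j-g)\Big).$$

This is the likelihood ratio of the intensity $\mu q\,(1+(1-\eta)g+\eta u_j)$ against the true one. As a process in $T$, it is a nonnegative local martingale started at one [16]. Hence $\mathbb E\mathcal E_j\le1$.

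Set $Z=\eta^{-1}\log\sum_j\mathcal E_j+W$. The displayed inequality follows from Definition 1 because $\varphi$ is increasing. Taking $\theta=\theta^*$ gives $Z\ge0$. Jensen's inequality gives $\mathbb EZ\le\eta^{-1}\log J+\mathbb EW\le K/\eta$. ∎

**Lemma 8.** *Let $p\in(0,1]$, $\bar p=1-p$, $h\ge0$ and $x=ph-\bar p$. Then:*

- *(a) $-\varphi(x)\le(1+\eta)\bar p$.*
- *(b) $\log h-\varphi(x)\le\log(1/p)-(1-\eta)p$.*
- *(c) If $c=3/4$, $\eta\le1/4$ and $p\ge1/2$, then*

$$\log h-c\varphi(x)\le\log(1/p)-(1+\log c)+c\bar p+3\eta p .$$

**Proof.** Part (a) follows from $x\ge-\bar p$ and the bound $-\log(1-z)\le z+z^2$ on $[0,1/2]$.

For the other parts, write $\log h=\log(1/p)+\log(x+\bar p)$. For $c\in(\eta,1]$, the derivative of $\log(x+\bar p)-c\varphi(x)$ has the sign of $1+\eta x-c(x+\bar p)$. The maximum is therefore at $x_c=(1-c\bar p)/(c-\eta)>0$.

For $c=1$ we have $x_1+\bar p=1+\eta x_1$. Using $\log(1+z)\ge z-z^2/2$, the maximum is

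$$-\frac{1-\eta}{\eta}\log\Big(1+\frac{\eta p}{1-\eta}\Big)\le-p+\frac{\eta p^2}{2(1-\eta)}\le-(1-\eta)p .$$

In (c) we have $x_c\le2$, so $\varphi(x_c)\ge x_c-2\eta$. Now apply $\log z-cz\le-(1+\log c)$ with $z=x_c+\bar p$, and note that $2c\eta\le3\eta p$. ∎

Define the posterior loss of a set $S$ by

$$\Lambda(S)=\sum_{e\in S}\bar p_e+\sum_{e\notin S}p_e .$$

Since $\hat S$ may depend on the labels through $k$, its error need not equal $\mathbb E\Lambda(\hat S)$. The next lemma accounts for this.

**Lemma 9.** *If $A>0$ and $(1-5\eta)\,\mathbb E\Lambda(\hat S)\le A+2K/\eta$ for all $\eta\in(0,1/10]$, then $\mathrm{Err}\le\Psi(A)$.*

**Proof.** Let $\hat S_j$ be the output with input $j\in\{0,\dots,|\mathcal H_T|\}$ in place of $k$. Given the observations, $|\hat S_j\triangle S^\circ|$ is a sum of independent Bernoulli variables with total mean $\Lambda(\hat S_j)$. Since $\exp(\eta)-1\le\eta+\eta^2$,

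$$\mathbb E\sum_j\exp\big(\eta|\hat S_j\triangle S^\circ|-(\eta+\eta^2)\Lambda(\hat S_j)\big)\le1+n .$$

Keep the term $j=k$ and apply Jensen's inequality. Using $(1-5\eta)^{-1}\le1+10\eta$, we get

$$\mathrm{Err}\le(1+\eta)\,\mathbb E\Lambda(\hat S)+K/\eta\le(1+12\eta)A+6K/\eta .$$

Take $\eta=\min\{1/10,\sqrt{K/(2A)}\}$. ∎

We will also use two elementary bounds for $0<r\le1/2$:

$$-\log(1-r)\le r\log4\le2r,\qquad\log\frac{1-r}{r}\ge2(1-2r). \tag{3}$$

### A.2 Proof of Theorem 2

Let $Q=\mathcal L(\theta^*;B)-\mathcal L(\hat\theta;\hat S)$. Lemma 7 and Lemma 8(a,b) give

$$\mathcal L(\hat\theta;\hat S)+\int g\le Z+\sum_{e\in\hat S}\bar p_e+\sum_{e\notin\hat S}\Big(\log\frac1{p_e}-p_e\Big)+\eta\Lambda(\hat S).$$

We have $\mathcal L(\theta^*;B)+\int g=\sum_e\log^+g(e)$. Moreover,

$$\log(1/p_e)-\log^+g(e)=-\log(1-r_e)\le2r_e .$$

Subtracting $\sum_e\log^+g(e)$ from both sides of the first display and adding $\Lambda(\hat S)$ yields

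$$(1-\eta)\Lambda(\hat S)\le Q+Z+\sum_{e\in\hat S}\big(2\bar p_e-\log^+g(e)\big)+2\sum_{e\notin\hat S}r_e. \tag{4}$$

Each term in the first sum is at most $2r_e$. This is an equality if $g(e)\le1$. Otherwise $g(e)=(1-r_e)/r_e$, and it follows from (3). Hence, in all three problems,

$$(1-\eta)\,\mathbb E\Lambda(\hat S)\le2R+\mathbb EQ+K/\eta. \tag{5}$$

In Free, the pair $(\theta^*,B)$ is feasible, so $Q\le\Delta$. Lemma 9 completes the proof. ∎

### A.3 Proof of Theorem 3

Let $\eta\le1/10$, $c=3/4$ and $s=1/(1+\log c)$. Then

$$s<1.404,\qquad sc<1.053,\qquad s\log4<1.947 .$$

**A feasible competitor.** Write $h=h_{\hat\theta}$. The parameter $\theta'=c\theta^*+(1-c)\hat\theta$ lies in $\Theta$ and has $h'=cg+(1-c)h$. Define $S'=B\triangle D$, where $D$ is chosen as follows.

- If $|B|>k$, take $D\subseteq B\setminus\hat S$ of size $|B|-k$.
- If $|B|<k$ and the problem is Exact, take $D\subseteq\hat S\setminus B$ of size $k-|B|$.
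- Otherwise, take $D=\emptyset$.

These choices exist because $\hat S$ is feasible, and they make $S'$ feasible. Since $k=|S^\circ|$, we have $|D\cap B|\le|B\setminus S^\circ|$ and $|D\setminus B|\le|S^\circ\setminus B|$. Therefore

$$\mathbb E|D\cap B|\le R_1:=\mathbb E\sum_{e\in B}r_e,\qquad\mathbb E|D\setminus B|\le R_0:=\mathbb E\sum_{e\notin B}r_e. \tag{6}$$

As $h-h'=c(h-g)$, Lemma 7 gives

$$-\Delta\le\mathcal L(\hat\theta;\hat S)-\mathcal L(\theta';S')\le cZ+\sum_eG_e, \tag{7}$$

where

$$G_e=\mathbf 1_{e\notin\hat S}\log h(e)-\mathbf 1_{e\notin S'}\log h'(e)-c\varphi(x_e(\hat\theta)).$$

All logarithms that occur are finite. Indeed, $\mathcal L(\hat\theta;\hat S)\ge\mathcal L(\theta^*;S^\circ)-\Delta>-\infty$ almost surely, and every event outside $S'$ is outside $B$ or outside $\hat S$.

**Bounds for single events.** Let $w_e$ be the contribution of $e$ to $\Lambda(\hat S)$. We bound $F_e=(1-5\eta)w_e+sG_e$ in six cases, dropping the subscript $e$. In each case, the terms of $sG$ that contain $\eta$ total at most $3s\eta w\le5\eta w$.

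1. *$e\in B\cap\hat S$.* Here $e\in S'$ and $w=\bar p=r$. Lemma 8(a) gives $F\le(1+sc)r$.

2. *$e\in B\setminus(\hat S\cup D)$.* Here $e\in S'$ and $w=p=1-r$. Lemma 8(c) and (3) give
$$F\le(s\log4-1+sc)r\le(1+sc)r .$$

3. *$e\in B\cap D$.* Here $e\notin\hat S\cup S'$ and $w=p\ge r$. Since $h'\ge h/4$, Lemma 8(a) gives $G\le\log4+c(1+\eta)r$. Thus
$$F\le(1+sc)r+1+s\log4 .$$

4. *$e\notin B\cup\hat S$.* Here $e\notin S'$ and $w=p=r$. Since $h'\ge g^ch^{1-c}$, Lemma 8(b) and (3) give
$$G\le c\big(-\log(1-r)-(1-\eta)r\big)\le c(1+\eta)r .$$
Thus $F\le(1+sc)r$.

5. *$e\in D\setminus B$.* Here $e\in\hat S\cap S'$ and $w=\bar p$. Lemma 8(a) gives $F\le1+sc$.

6. *$e\in\hat S\setminus(B\cup D)$.* Here $e\notin S'$ and $w=\bar p=gr$, with $r=1/(1+g)$. Since $h'\ge cg$, Lemma 8(a) gives $F\le rf(g)$, where
$$f(g)=(1+sc)g-s(1+g)\log(cg).$$
The function $f$ is concave on $[1,\infty)$, and $f'(1)=s(c-1)<0$. Hence $f(g)\le f(1)=sc+2s-1<2.87$.

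**Summation.** By (6),

$$\mathbb E\sum_eF_e\le(2+sc+s\log4)R_1+(2.87+1+sc)R_0\le5R .$$

With (7), this gives $(1-5\eta)\,\mathbb E\Lambda(\hat S)\le5R+s\epsilon+scK/\eta$. Apply Lemma 9. ∎

### A.4 Proof of Theorem 4

The pair $(\theta^*,S^\circ)$ is feasible in both problems. Thus

$$Q\le\Delta+\mathcal L(\theta^*;B)-\mathcal L(\theta^*;S^\circ)=\Delta+\sum_{e\in B\triangle S^\circ}\log\frac{1-r_e}{r_e}.$$

Given the observations, $e$ lies in $B\triangle S^\circ$ with probability $r_e$. Apply Jensen's inequality to the concave function $r\log(1/r)$ under the probability measure $n^{-1}\mathbb E\sum_e$. This yields

$$\mathbb EQ\le\epsilon+\mathbb E\sum_er_e\log\frac1{r_e}\le\epsilon+R\ell. \tag{8}$$

The first claim follows from (5), (8) and Lemma 9.

For the second claim, every event satisfies

$$\bar p\log M\le\log^+g+Mr. \tag{9}$$

If $g\le1$, this holds because $\bar p=r$. If $g>1$, it follows from $\bar p\log(M/g)\le\bar pM/g=Mr$ and $\bar p\log g\le\log g$.

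Insert (9) into (4), whose left side is nonnegative. Since $M\ge2$,

$$(\log M-2)\sum_{e\in\hat S}\bar p_e\le Q+Z+M\sum_er_e .$$

Under Exact,

$$\Lambda(\hat S)=2\sum_{e\in\hat S}\bar p_e+\sum_ep_e-k,\qquad\text{and}\qquad\mathbb E\sum_ep_e=\mathbb Ek .$$

Using (8) and $\log M\ge3$, we conclude that

$$\mathbb E\Lambda(\hat S)\le\frac{2(\ell+M)R+2\epsilon}{\log M-2}+\frac{2K}{\eta}.$$

Apply Lemma 9. ∎

### A.5 Proof of Proposition 5

Take $\eta=1/2$ and $x_e=x_e(\tilde\theta)$. Optimality gives $\sum_e\log(1+x_e)\ge\int(h_{\tilde\theta}-g)$. By Lemma 7,

$$\sum_e\log\Big(1+\frac{x_e^2}{4(1+x_e)}\Big)=\sum_e\big(\varphi(x_e)-\log(1+x_e)\big)\le Z .$$

All summands are nonnegative. If $e\in\tilde S\triangle B$, then

$$|x_e|\ge p_e|1-g(e)|=1-2r_e=:d_e ,$$

so its summand is at least $\log(1+d_e^2/8)\ge d_e^2/9$. Hence $\mathbb E\sum_{e\in\tilde S\triangle B}d_e^2\le18K$.

The set $\tilde S$ depends only on the observations, so its error is $R+\mathbb E\sum_{e\in\tilde S\triangle B}d_e$. Now $d_e=d_e^2+2r_ed_e$ and $4r_e^2\le2r_e$. By Cauchy–Schwarz, the last expectation is at most $18K+\sqrt{2R\cdot18K}$. ∎

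## B Proof of Theorem 6

In each construction we fix a small $\gamma>0$ and let $T\to\infty$. Almost sure lower bounds on $|\hat S\triangle S^\circ|/T$ pass to expectations by Fatou's lemma. The symbols $\sim$, $o$ and $O$ refer to the subsequent limit $\gamma\to0$. We write $\tau=\log(1/\gamma)$.

### B.1 Factor two for Hawkes processes

Fix $b>1$ and put $\delta=\gamma/b$. Let $X_t$ and $Y_t$ count the events in $[t-1,t)$ and $[t-\delta,t)$. Consider the unmarked model

$$h_\theta(t)=(1-\theta)\gamma X_t+\theta bY_t,\qquad\theta\in[0,1],\quad\theta^*=0,$$

in its stationary version. It is a Poisson cluster process [17], and hence ergodic, with rate $1/(1-\gamma)$. The count $X$ has all moments and is stochastically increasing in $\gamma$. Its moments are therefore bounded uniformly for $\gamma\le1/2$. Also,

$$1-\exp(-\delta)\le\Pr(Y\ge1)\le\mathbb EY=\delta/(1-\gamma). \tag{10}$$

The mean $\mathbb Eh_\theta$ does not depend on $\theta$. So, up to a constant, $\max_S\mathcal L(\theta;S)/T$ converges almost surely to

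$$\Phi(\theta)=\mathbb E\big[(1+\gamma X)\log^+h_\theta\big].$$

The convergence is uniform in $\theta$ because $\log^+$ is Lipschitz.

If $\theta b\le1$, then

$$\log^+h_\theta\le(\gamma X+Y-1)^+\le\gamma X\mathbf 1_{Y\ge1}+(Y-1)^++\gamma^2X^2 .$$

By (10), $\mathbb E(Y-1)^+=\mathbb EY-\Pr(Y\ge1)=O(\gamma^2)$. Using $Y\le X$ and Cauchy–Schwarz for the remaining terms, we obtain $\Phi(\theta)=O(\gamma^{3/2})$ uniformly over these $\theta$. In contrast, $\Phi(1)\ge(1-\exp(-\delta))\log b$, which has order $\gamma$. For small $\gamma$, we therefore eventually have $\hat\theta b>1$.

Every event with $Y\ge1$ is then labeled endogenous. Every event with $Y=0$ and $\gamma X<1$ is labeled exogenous. The error per unit time is at least

$$\Pr(Y\ge1)+\mathbb E\big[\gamma X\mathbf 1_{Y=0,\ \gamma X<1}\big]=\gamma/b+\gamma+O(\gamma^{3/2}).$$

Since $R/T\le\gamma/(1-\gamma)$, the ratio is at least $1+1/b-o(1)$. Let $b\downarrow1$. ∎

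### B.2 At most $k$ events

Fix $\xi\in(0,1)$ and $b\in(1,1/\xi)$. Take a two-state last-mark model with $\nu_2\sim\xi\gamma\tau$. The class consists of the truth $g=(\gamma,\gamma)$ and the alternative $h=(\gamma,b)$. By (2), $a=\gamma$, $R/T\to\gamma$ and $\ell\sim\tau$.

Under the truth, at least $|\mathcal H_T|-k$ events must stay outside $S$, and each contributes $-\tau$. Its best score per unit time tends to $-\gamma\tau-\gamma$.

Under the alternative, the unique best unconstrained set consists of all events of type 1. This set is eventually feasible, because $(1+\gamma)\nu_2>a$. Its limiting score is at least

$$-b\nu_2-\gamma=-(b\xi+o(1))\gamma\tau .$$

As $b\xi<1$, the alternative wins for small $\gamma$. It mislabels every exogenous event of type 2, so the ratio is at least $\nu_2/\gamma\sim\xi\ell$. Let $\xi\uparrow1$. ∎

### B.3 Exactly $k$ events

Fix $\xi\in(0,1)$. Take three states with

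$$\nu_2\sim\frac{2\gamma\tau}{\log\tau},\qquad\nu_3\sim\frac{\xi\gamma}{\log\tau},\qquad h_\theta=\big(\gamma,\ \gamma^{1-\theta},\ \tau\exp(-\theta\tau^2)\big),$$

where $\theta\in[0,1]$ and $\theta^*=0$. Events of type 3 have total rate

$$N_3=(1+\tau)\nu_3\sim\frac{\xi\gamma\tau}{\log\tau}.$$

By (2), $a-N_3=\gamma-(1+\gamma)\nu_3\sim\gamma$ and $\lim R/T=\gamma(1-\nu_3)+\nu_3\sim\gamma$. In particular, $\ell\sim\tau$, and $\nu_2>a$ for small $\gamma$.

Suppose that $h_\theta(3)\ge h_\theta(2)$. Then

$$\theta\le\frac{\tau+\log\tau}{\tau^2+\tau}\le\frac2\tau .$$

So $\log h_\theta\le2-\tau$ on types 1 and 2, while $\log h_\theta\le\log\tau$ on type 3. Exactly $|\mathcal H_T|-k$ events stay outside $S$. Uniformly over these $\theta$, the limiting score per unit time is at most

$$N_3\log\tau+(a-N_3)(2-\tau)=-(1-\xi+o(1))\gamma\tau .$$

Now take $\theta=1$ and leave only events of type 2 outside $S$, which is possible since $\nu_2>a$. Their logarithms vanish, so the limiting score is $-\sum_j\nu_jh_1(j)=-o(\gamma\tau)$.

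For small $\gamma$, the maximizer therefore eventually has $h_{\hat\theta}(3)<h_{\hat\theta}(2)$. This forces $\hat\theta>0$, and so $h_{\hat\theta}(1)<h_{\hat\theta}(2)$ as well. Only events of type 2 then remain outside $\hat S$, and every endogenous event of type 3 is mislabeled.

Since $|\hat S|=|S^\circ|$, we have $|\hat S\triangle S^\circ|=2|\hat S\setminus S^\circ|$. The error per unit time is thus at least $2\tau\nu_3$, and the ratio is at least $(2\xi-o(1))\ell/\log\ell$. Let $\xi\uparrow1$. ∎

### B.4 Linear models with a budget

**AtMost.** Fix $\xi\in(1,2)$, and choose $b>1$ with $b(\xi-1)<1$ and $\xi(b-1)<1$. Take two states with $\nu_2\sim\xi\gamma$ and

$$h_\theta=(1-\theta)(\gamma,\gamma)+\theta(0,b),\qquad\theta\in[0,1],\quad\theta^*=0 .$$

Here $a=\gamma<(1+\gamma)\nu_2$, while $h_\theta(1)\le h_\theta(2)$ and $h_\theta(1)<1$. So it is optimal to leave only events of type 2 outside $S$: as few as allowed if $h_\theta(2)<1$, and all of them if $h_\theta(2)>1$.

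The best score per unit time converges uniformly to the continuous function

$$\Phi(\theta)=-\sum_j\nu_jh_\theta(j)+\begin{cases}\gamma\log h_\theta(2),&h_\theta(2)\le1,\\(1+\gamma)\nu_2\log h_\theta(2),&h_\theta(2)>1.\end{cases}$$

On the first piece, $\Phi'\ge\gamma\,(1-b(\xi-1)-o(1))$. On the second, $\Phi'\ge\gamma\,(1-\xi(b-1)-o(1))$. Both bounds are positive for small $\gamma$, so $\hat\theta\to1$. Eventually $\hat S$ consists of all events of type 1.

The error per unit time tends to $\nu_2+\gamma\nu_1\sim(1+\xi)\gamma$, while $R/T\to\gamma$. Let $\xi\uparrow2$.

**Exact.** Take $\Theta=\{\theta^*\}$ and $g\equiv\gamma$. Given the observations and $k$, the set $S^\circ$ is a uniform subset of size $k$. Every selection of that size has conditional error $2k(|\mathcal H_T|-k)/|\mathcal H_T|$. The ratio is therefore $2/(1+\gamma)$, which tends to $2$. ∎
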